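# Enumeration of Frequent Height-constrained Tag Tree Patterns without Leaf Chains in the Order of Language Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A height-constrained tag tree pattern can match fewer trees than another pattern without being a substitution instance of it. We show that frequent patterns can nevertheless be enumerated in the order of language inclusion. Consider patterns in which no variable-chain ends at a leaf, and assume that the trees are unordered or that no label symbol matches every edge label. Then the frequent patterns up to a height given in unary can be listed with polynomial delay and polynomial space, one for each language, so that every language precedes all languages that properly contain it. Equivalence of such patterns is decidable in polynomial time, although inclusion is coNP-hard. For ordered patterns, dropping either restriction makes equivalence coNP-hard. For ordered variable-chain free patterns with a wildcard that matches every label, we still find one frequent pattern of minimal language in polynomial time. Consequently, variable-chain free patterns with tags as edge labels, ordered or unordered, are polynomial time inductively inferable from positive data over every alphabet.

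**Keywords:** tree pattern, height-constrained variable, enumeration, language inclusion, minimal language problem

## 1. Introduction

A characteristic feature of tree structured data should match many of the given trees and few other trees. Suzuki et al. [15] proposed *height-constrained tag tree patterns* (*HC-tag tree patterns*) to represent such features. These patterns have tags, keywords and wildcards as edge labels. They also have $(i,j)$-variables, each of which stands for a tree of trunk length at least $i$ and height at most $j$.

The natural way to compare two patterns is by their languages, that is, by the sets of trees they match. With height constraints, this differs from comparison by substitution. For example, let $s$ be the unordered pattern with a $(2,2)$-variable and a $(1,3)$-variable below its root, and let $t$ have a $(1,2)$-variable and a $(2,3)$-variable instead. Then $L(s)\subsetneq L(t)$, but $s$ is not an instance of $t$. An ordered example appears in Fig. 5 of Ref. [15]. Because of this difference, Ref. [15] defines maximal frequency by substitution. Its algorithm stores all frequent patterns before testing maximality, and more efficient enumeration is left as future work.

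We work with language inclusion itself. A *variable-chain* is a non-branching path of two or more variables, and a *leaf chain* is one that ends at a leaf. A label symbol is *universal* if it matches every edge label. Height bounds are written in unary. Our results are the following.

1. Consider patterns without leaf chains, and assume that the trees are unordered or that no symbol is universal. The frequent patterns up to a given height can be listed with polynomial delay and polynomial space, one for each language, with smaller languages first (Theorem 2). This covers the setting of Ref. [15]. The first output has a minimal language among all frequent patterns of the class.
2. The order respected by this enumeration is coNP-hard to decide, as soon as there is one label symbol. For ordered patterns, allowing leaf chains or a universal symbol makes even equivalence coNP-hard (Theorem 1).
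3. For ordered variable-chain free patterns with a universal symbol, one frequent pattern of minimal language can still be found in polynomial time (Theorem 3).

The main tool is a canonical code whose lexicographic order extends language inclusion. Among the patterns of bounded height whose codes share a prefix, there is a most general one. One frequency test therefore tells whether a prefix can be completed, and no inclusion test is needed.

The closest earlier result is due to Shoudai et al. [14]. They solved the minimal language problem, and obtained polynomial time inductive inference, for ordered variable-chain free patterns without wildcards or keywords over at least two edge labels. Matsushita et al. [7] gave a matching algorithm for unordered height-constrained patterns and named their learnability as a next subject. Corollary 1 settles the variable-chain free case for ordered and unordered edge-labeled trees over every alphabet. It also admits chains that do not end at leaves, except for ordered trees over one label. We do not treat the generalized bindings of Ref. [8].

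Finding a minimal language by successive refinement goes back to Angluin [1] and Shinohara [13]. Backtracking with an extension test is a standard enumeration method [10], and we use the efficiency notions of Ref. [2]. Easy equivalence together with hard inclusion is known for some simple regular expressions [6]. Our reduction uses a padding idea from Refs. [6] and [9]. For ordinary subtree patterns, listing only the maximal frequent ones is intractable [3], [4]. Our algorithm lists the non-maximal patterns too.

Section 2 gives the definitions and the hardness result. Section 3 presents the enumeration algorithm and proves it correct. Section 4 treats universal symbols and inductive inference, and Section 5 concludes.

## 2. Height-Constrained Tag Tree Patterns

Let $\Lambda$ be a nonempty set of edge labels. A *tree* is rooted, has at least one edge, and has its edges labeled in $\Lambda$. Either all trees and patterns under discussion are ordered, or all are unordered.

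A vertex is *branching* if it has at least two children. It is *unary* if it is not the root and has exactly one child. A tree is *planted* if its root has exactly one child. A planted tree is *thin* if it is a path, and *thick* if it has no unary vertex. We regard a tree as the word, or in the unordered case the multiset, of its planted *branches* at the root. Let $A_h$ be the set of planted trees of height at most $h$, so that $A_0=\emptyset$.

**Definition 1 (Label symbols)** $\Sigma$ is a finite list of *symbols* $\lambda$ that denote distinct nonempty sets $[\lambda]\subseteq\Lambda$. Membership in these sets is decidable in polynomial time, and $\lambda$ is listed before $\mu$ whenever $[\lambda]\subsetneq[\mu]$. A symbol denoting $\Lambda$ is *universal* and is written $\ast$.

Under the assumptions of Ref. [15], such a list consists of the tags, the keywords by decreasing length, and the wildcard. None of these is universal.

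**Definition 2 (HC-tag tree pattern)** An *HC-tag tree pattern*, or *pattern*, is a rooted tree whose edges, called *items*, are symbols or *variables* $(i,j)$ with $1\le i\le j$. Its *language* $L(t)$ consists of the trees obtained by the following independent replacements.

- A symbol $\lambda$ becomes an edge with a label in $[\lambda]$.
- A variable $(i,j)$ becomes a tree of height at most $j$ with a chosen leaf at depth at least $i$. The root and this leaf are identified with the upper and lower ends of the variable. The path between them is the *trunk*.

We call $i$ and $j$ the *lower* and *upper bounds*. Both bounds of a symbol are 1. The *height* of a pattern is the largest sum of upper bounds on a path from the root.

A *long tree* of $t$ is obtained by replacing every variable $(i,j)$ with a path of length $j$. Every tree in $L(t)$ has at least as many leaves and branches as $t$, and height at most that of $t$. A long tree attains all three values.

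**Definition 3 (Variable-chain)** A *variable-chain* is a downward path of at least two variables whose inner vertices are unary. It is a *leaf chain* if it ends at a leaf. We write $\mathcal P^H$ for the class of all patterns, $\mathcal P^\ell$ for those without leaf chains, and $\mathcal P^h$ for those without variable-chains.

**Definition 4 (Language-maximal frequency)** Let $\mathcal D$ be a nonempty finite set of trees, let $h_{\mathcal D}$ be their maximum height, and let $0<\sigma\le1$. A pattern $t$ is *$\sigma$-frequent* if $|L(t)\cap\mathcal D|\ge\sigma|\mathcal D|$. A $\sigma$-frequent pattern $t$ of a class $\mathcal C$ is *language-maximal* if no $\sigma$-frequent $s\in\mathcal C$ satisfies $L(s)\subsetneq L(t)$.

We write $\langle p_1,\dots,p_k\rangle$ for the pattern with branches $p_1,\dots,p_k$. The *stem* of a branch $p$ is its path from the root to the first branching vertex or leaf. We write a stem as a word of items. If the stem ends at a branching vertex, then $p$ is *forked*, and the pattern below that vertex is its *rest*. Otherwise $p$ is *straight*. A branch consisting of one variable is an *interval*.

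Let $B(p)$ be the set of planted trees in $L(p)$. For an interval $(i,j)$, it consists of the planted trees with heights from $i$ to $j$. Put $a(p)=j$ if $p$ begins with a variable $(i,j)$, and $a(p)=0$ otherwise.

**Lemma 1** Let $t=\langle p_1,\dots,p_k\rangle$. If $t$ is ordered, then
$$L(t)=A_{G_0}^*\,B(p_1)\,A_{G_1}^*\cdots B(p_k)\,A_{G_k}^*,\tag{1}$$
where $G_m=\max\{a(p_m),a(p_{m+1})\}$ and missing branches contribute 0. If $t$ is unordered, a tree belongs to $L(t)$ exactly when it has distinct branches in $B(p_1),\dots,B(p_k)$ and its other branches have height at most $G=\max_m a(p_m)$. In both cases, matching takes polynomial time.

*Proof.* An instance of $p_m$ consists of a branch in $B(p_m)$ and arbitrarily many branches of height at most $a(p_m)$ on either side. This gives both descriptions.

For matching, we compute bottom-up which subpatterns match which subtrees, as in Refs. [7] and [14]. Membership in $B(p_m)$ is decided by trying every image of the lower end of its first item. The results are combined by Eq. (1) or by bipartite matching. □

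We call $G_0,\dots,G_k$, or $G$ in the unordered case, the *gap values*. The factor $A_{G_m}^*$ is *gap $m$*. We often use the following observation.

**(O)** When Eq. (1) parses a word of $k+d$ letters, $B(p_m)$ takes one of the letters at places $m,\dots,m+d$. If $d=1$, the letter at place $m+1$ is taken by $B(p_m)$, by gap $m$, or by $B(p_{m+1})$.

A *comparator* is a function that receives two patterns and returns the one with the smaller language whenever one language properly contains the other.

**Theorem 1**

(a) If $\Sigma\ne\emptyset$, language inclusion for $\mathcal P^h$ is coNP-hard, for ordered and for unordered patterns.

(b) Consider ordered patterns in $\mathcal P^H$ with any $\Sigma$, or in $\mathcal P^h$ with $\ast\in\Sigma$. Language equivalence is coNP-hard, and there is no polynomial time comparator unless P = NP.

*Proof.* We reduce from the tautology problem for a DNF formula $\varphi$ with variables $v_1,\dots,v_n$ and $r$ consistent terms. Let $e$ be a fixed symbol or the variable $(1,1)$. Define *cells*
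$$S(i,j)=(i,j)\,e\,(1,2)\,e\,e,\qquad S'(i,j)=(i+2,j+3)\,e\,e,$$
and *blocks* $M=S(4,5)^n e$ and $U=S(3,8)^n e$. The block $F_c$ consists of $n$ cells followed by $e$. Its $l$-th cell is $S'(3,5)$ if term $c$ contains $v_l$, is $S'(4,8)$ if it contains $\neg v_l$, and is $S'(3,8)$ otherwise. Put
$$p=(2,\gamma)\,e\,(1,2)\,eee\,M^{r-1}UM^{r-1}\,(1,\gamma),$$
$$q=(1,\gamma)\,e\,(1,H)\,eee\,F_1\cdots F_r\,(1,H).$$
Here $\gamma$ is the sum of the lower bounds in $p$, and $H$ is the height of $p$.

*If $\varphi$ is a tautology, then $L(p)\subseteq L(q)$.* Given an instance of $p$, make $v_l$ true exactly when the $l$-th variable $(3,8)$ has trunk length at most 5. Align the block $F_c$ of a true term with $U$, and the other blocks with the neighboring copies of $M$.

If a cell $S'(i,j)$ is aligned with a cell whose first trunk has length $\xi$, then $i\le\xi\le j$. The first three items of the latter cell have trunk length at least $\xi+2$ and height at most $\max\{8,\xi+3\}\le j+3$. They therefore form an instance of $(i+2,j+3)$. The two variables $(1,H)$ take the remaining parts.

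*If $\varphi$ is not a tautology, then some $b\in B(p)\setminus L(q)$ has height greater than $\gamma$.* Fix a falsifying assignment and build $b$ as follows.

- Each $e$ becomes one edge.
- The last variable becomes a complete binary tree of height $\gamma$.
- The $l$-th variable $(3,8)$ gets trunk length 3 if $v_l$ is true and 7 otherwise. The remaining variables get their shortest trunks.
- In every variable except the last, each trunk vertex other than the lower end and the root of $b$ gets a thick side tree of height 2.

All upper bounds are respected. Call a non-root vertex *clean* if exactly one of its children is not a leaf. The clean vertices of $b$ are the upper ends of the edges that replace $e$. In a match of $q$, every $e$ starts at a clean vertex. Three consecutive clean vertices occur only at block boundaries, so $F_1$ starts at the beginning of a block.

Suppose a cell of $q$ starts at a cell of $b$ with first trunk length $\xi$. Its pair $ee$ starts at an offset between 5 and 11. Pairs of consecutive clean vertices start at offset $\xi+2$, at offsets at least 12, and, in the last cell of a block, at $\xi+3$. The last choice is excluded by the third $e$. Thus the offset is $\xi+2$, and the next cells are aligned as well.

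Hence $F_1,\dots,F_r$ lie on consecutive blocks, and some $F_c$ lies on $U$. A positive literal of term $c$ requires $\xi+2\le8$, and a negative literal requires $\xi+2\ge6$. So term $c$ is true, a contradiction. Taking a symbol for $e$ proves (a).

For (b), take $e=(1,1)$ or $e=\ast$, respectively. Let $f=(1,\gamma-1)\langle(1,\gamma),(1,\gamma)\rangle$. A planted tree of height $\gamma$ lies in $B(p)$ if it is thin, and in $B(f)$ otherwise. Obtain $p^\circ$ from $p$ by replacing its first item with $e\,(1,\gamma-1)$. Then $B(p^\circ)=B(p)$.

Let $z=(1,H')$, where $H'$ bounds the heights of $f$, $p$ and $q$. Put $t=\langle z,f,p,q,z\rangle$ and $t^\circ=\langle z,f,p^\circ,q,z\rangle$. Then
$$L(t)=A_{H'}^+\,B(f)\,A_\gamma^*\,B(p)\,A_\gamma^*\,B(q)\,A_{H'}^+,$$
and $L(t^\circ)$ is the same expression with $A_{\gamma-1}^*$ in place of the first $A_\gamma^*$.

Suppose $\varphi$ is a tautology. In a word of $L(t)$, let $b_fwb_p$ be the part taken by $B(f)A_\gamma^*B(p)$. If $w$ has a thin letter of height $\gamma$, give the first such letter to $B(p)$ and give $b_p$ to $B(q)$. In either case, give to $B(f)$ the last letter of $w$ of height $\gamma$ before the letter now taken by $B(p)$, or $b_f$ if there is none. This parses the word in $L(t^\circ)$, so the languages are equal.

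Otherwise take $z_0b_fu\,b\,b_qz_0\in L(t)$, where $z_0\in A_1$, $b_f\in B(f)$, $b_q\in B(q)$, and $u$ is thin of height $\gamma$. By (O), a parse in $L(t^\circ)$ gives $u$ to $B(p)$. It then needs $b\in A_\gamma\cup B(q)$, which is false. Thus equivalence is coNP-hard.

Finally, build $t_1,t_1^\circ,t_2,t_2^\circ$ from two formulas $\varphi_1,\varphi_2$. Put $s_1=\langle e\,t_1,e\,t_2^\circ\rangle$ and $s_2=\langle e\,t_1^\circ,e\,t_2\rangle$. If $\varphi_i$ is the only tautology, then $s_i$ has the strictly smaller language. So a comparator lets us select a non-tautology from two formulas whenever there is one. An NP-complete set has such a polynomial time selector only if P = NP [12]. □

## 3. Enumeration in the Order of Language Inclusion

### 3.1 Enumeration Algorithm

Fix $\mathcal C\in\{\mathcal P^h,\mathcal P^\ell\}$.

**Frequent HC-Tag Tree Patterns, Most Specific First (MSF)**

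**Input:** A set $\mathcal D$ of trees, a threshold $\sigma$, a list $\Sigma$, and a positive integer $K$ in unary.

**Assumption:** The trees are unordered, or $\ast\notin\Sigma$.

**Problem:** List one pattern of $\mathcal C$ for each language of a $\sigma$-frequent pattern in $\mathcal C$ of height at most $K$. Every language must precede those that properly contain it.

For $K=h_{\mathcal D}^2$, this includes all frequent patterns generated in Ref. [15].

**Definition 5 (Merged branch and setting)** The *merged form* of a branch is obtained by one of the following rules.

- If the stem begins with $\ast\,(i,j)$ or $(1,1)(i,j)$, replace these two items with $(i+1,j+1)$.
- Otherwise, if it begins with $\ast$, replace this item with $(1,1)$.
- Otherwise, leave it unchanged. In this case the branch is *merged*.

Merging preserves $B(p)$, the height and membership in $\mathcal C$, and it does not decrease $a(p)$. A branch is determined by its merged form and the number $a(p)$, which we call its *setting*. A merged branch has at most three possible settings: its own, 1 and 0.

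Let $J$ be the sum of the upper bounds in a stem. We divide the *positions* $1,\dots,J$ among its items from top to bottom, giving $j$ consecutive positions to an item with upper bound $j$.

**Definition 6 (Code)** The *code* of a merged branch has five parts. With each part we state how its letters are ordered.

1. One letter giving the type and $J$. Forked precedes straight, and then smaller $J$ comes first.
2. The code of the rest, if there is one.
3. For each position, its symbol or the letter "variable". Symbols are ordered as in $\Sigma$, and "variable" is last.
4. For each two consecutive variable positions, whether they belong to different variables. "Different" comes first.
5. The lower bounds of the variables of the stem, from bottom to top. Larger values come first.

The code of a pattern has three parts.

1. The number of branches. Larger values come first.
2. The codes of the merged forms of the branches. They are listed from left to right in the ordered case, and in nondecreasing order in the unordered case.
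3. The gap values. Smaller values come first.

The *frame* of an ordered pattern or merged branch is its code with the gap values deleted at all levels.

A proper prefix of a code determines the kind of its next letter, and no code is a proper prefix of another. We compare codes lexicographically and write $\prec$ for this order. The same applies to frames. By Lemma 1 and induction, equal codes give equal sets $B(p)$ and equal languages.

For a word $\pi$, consider the patterns in $\mathcal C$ of height at most $K$ whose codes begin with $\pi$. If there are any, Lemma 3 provides one of them, $\mathrm{top}(\pi)$, whose language contains all their languages. Let $N$ be the largest number of edges of a tree in $\mathcal D$. The algorithm is started on the empty word.

**Algorithm 1** GEN-MSF

```
GEN-MSF(π):
    if π is a complete code then
        output top(π)
    else
        for each possible next letter x, in the order of Definition 6
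                (trying only numbers of branches up to N) do
            if top(πx) exists and is σ-frequent then
                GEN-MSF(πx)
```

### 3.2 Correctness of Enumeration Algorithm

**Lemma 2** Under the assumption of MSF, the following hold in $\mathcal C$.

(a) For merged branches, $\mathrm{code}(p)\prec\mathrm{code}(q)$ implies $B(q)\not\subseteq B(p)$.

(b) For patterns, $\mathrm{code}(t)\prec\mathrm{code}(g)$ implies $L(g)\not\subseteq L(t)$.

For ordered patterns and arbitrary $\Sigma$, both statements hold with frames in place of codes.

*Proof.* We use induction on a bound for the heights, proving (a) before (b). The cases follow the first difference between the codes.

**(a), Part 1.** Take a long tree of $q$. If only $p$ is forked, this tree has no branching vertex. If both are forked, its first branching vertex is too deep. If both are straight, it is too high.

**(a), Part 2.** By induction, some tree $T$ is matched by the rest of $q$ but not by the rest of $p$. Put $T$ below a path of length $J$ that realizes the stem of $q$. The stem of $p$ must end at a branching vertex of depth at most $J$. The only candidate is the root of $T$, so there is no match.

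In the remaining parts, the rests have the same height and the same number of leaves. Our test trees realize the stem of $q$ along a *spine* $z_0,\dots,z_n$, with side trees at some inner spine vertices. If $q$ is forked, the side trees are thin and a long tree of its rest is placed at $z_n$.

In the forked case, any match of $p$ ends its stem at $z_n$. Indeed, the side trees have no branching vertex of their own, the subtrees at earlier spine vertices are too high, and those strictly below $z_n$ have too few leaves.

If $n=J$, every item of $p$ starts at $z_{d-1}$, where $d$ is its first position. In the forked case this holds because the stem must use its full length. In the straight case, $z_J$ can lie only in the instance of the last item, and only if all earlier items use their full lengths.

**(a), Part 3.** At the first differing position $d$, the branch $p$ has a symbol $\lambda$, and $q$ has a later symbol or a variable. Use a spine of length $J$. Unless $\lambda=\ast$, we can label its $d$-th edge outside $[\lambda]$.

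If $\lambda=\ast$, then $q$ has a variable there, and $d\ge2$ because $p$ is merged. Attach a side leaf at $z_{d-1}$. This is allowed by $q$, whereas $p$ requires that vertex to be unary.

**(a), Part 4.** Positions $d$ and $d+1$ belong to one variable in $q$ and to different variables in $p$. Again $d\ge2$. Use a spine of length $J$ and attach a path of length 2 at $z_{d-1}$. It fits in the variable of $q$, but exceeds the upper bound of the variable of $p$ that ends at $z_d$.

**(a), Part 5.** The stems differ only in their lower bounds. Let item $m$ be the lowest one that differs, so its lower bound is larger in $p$. If the branches are intervals, a shortest path in $B(q)$ separates them. Assume they are not.

Give every variable of the stem of $q$ its shortest trunk. At each trunk vertex other than its lower end and $z_0$, attach a side tree of the greatest allowed height. In the straight case we use thick side trees, and a final variable $(i,j)$ is instead replaced by a complete binary tree of height $i$.

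Let item $r$ be the last item of the stem in the forked case, and its last symbol in the straight case. Such a symbol exists, and at most one variable follows it, because there is no leaf chain.

Suppose $p$ matches this tree. Then item $r$ ends at the same vertex for $p$ as for $q$. We have shown this in the forked case. In the straight case, the unary vertices are exactly the upper ends of the symbols of $q$, apart from $z_0$. The symbols of $p$ must therefore occupy the same edges.

If $m>r$, the final binary tree is too low for $p$. So let $m\le r$. Let $y_l$ and $y'_l$ be the depths at which item $l$ ends for $q$ and for $p$, with $y_0=y'_0=0$. For $l\le r$ we claim
$$y'_{l-1}<y_{l-1}\ \Longrightarrow\ y'_l<y_l.$$
This is clear for a symbol. For a variable with upper bound $j$, the spine vertex at depth $y_{l-1}$ has a side tree reaching depth $y_{l-1}+j>y'_{l-1}+j$. The variable of $p$ cannot pass that vertex, so $y'_l\le y_{l-1}<y_l$.

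Since $y'_r=y_r$, the claim gives $y'_{m-1}\ge y_{m-1}$. Items $m,\dots,r$ of $p$ thus occupy at most $y_r-y_{m-1}$ spine edges. This is less than the sum of their lower bounds, a contradiction.

**(b), Part 1.** A long tree of $g$ has too few branches for $t$.

**(b), Part 2.** Let $p_1,\dots,p_k$ and $q_1,\dots,q_k$ be the merged branches of $t$ and $g$, as listed in the codes. Let $r$ be the first index where their codes differ. We build a tree with exactly $k$ branches $b_l\in B(q_l)$. In the ordered case it suffices to choose $b_r\notin B(p_r)$, using (a).

In the unordered case, choose every $b_l$ outside $B(p_r)$ whenever possible. By (a) and the sorting, this is possible for all $l\ge r$. Hence the branches in $B(p_r)$ are those indexed by
$$Z=\{l<r : B(p_l)\subseteq B(p_r)\}.$$
A match of $t$ needs $|Z|+1$ such branches, one for each index in $Z\cup\{r\}$.

This completes the proof for frames.

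**(b), Part 3.** Some gap has value $\gamma$ in $g$ and a smaller value in $t$. In the unordered case, add $k+1$ branches of height $\gamma$ to a tree of $L(g)$.

In the ordered case, a branch $x$ next to this gap has setting $\gamma$ in $g$ and a smaller setting in $t$. Since $\ast\notin\Sigma$, the smaller setting is 1 and creates a variable-chain. Thus the merged form of $x$ is not an interval. It is forked, or it is straight with a symbol that is not its first item.

Let $y$ be the other branch next to the gap, if there is one. If $y$ is an interval, its upper bound is its only setting and is less than $\gamma$. Otherwise $y$ is forked or is straight with a symbol.

If both $x$ and $y$ are straight with a symbol, let $u$ be thick of height $\gamma$, with all labels outside the set denoted by some symbol of $y$. Otherwise let $u$ be thin of height $\gamma$. In that case, if one of $x,y$ is straight with a symbol $\lambda$, choose all labels outside $[\lambda]$. In every case $u\notin B(x)\cup B(y)$. Insert $u$ at this gap into a long tree of $g$. By (O), the result is not in $L(t)$. □

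**Lemma 3** Suppose that $\pi$ begins the code of a pattern in $\mathcal C$ of height at most $K$. Then one such pattern $\mathrm{top}(\pi)$ has a language containing the languages of all the others. We can test the hypothesis and compute $\mathrm{top}(\pi)$ in polynomial time, with numbers in unary. The same holds for frames of ordered patterns with arbitrary $\Sigma$, and then all branches at all levels of $\mathrm{top}(\pi)$ are merged.

*Proof.* We give a recursive construction that also applies to merged branches. For a branch, it maximizes both $B(p)$ and $a(p)$.

For a branch with an empty prefix, take $(1,K)$. Otherwise its type and $J$ are known. If it is forked, construct the rest recursively with bound $K-J$, using $\langle(1,K-J),(1,K-J)\rangle$ when no letter of the rest is given. In the stem, make every unspecified position a variable position, omit every unspecified separation, and set every unspecified lower bound to 1.

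The stem of any other completion arises by raising lower bounds, or by replacing variables $(1,j)$ with sequences of items of total upper bound $j$. Neither operation enlarges $B(p)$ or $a(p)$. Moreover, our branch is merged and belongs to $\mathcal C$ whenever some completion does.

For a pattern with an empty prefix, take $\langle(1,K)\rangle$. Otherwise construct each branch from its part of the prefix. In the unordered case, Lemma 2(a) shows that each constructed branch has the largest code among its completions. In particular, $(1,K)$ has the largest code of all. The constructed codes are therefore sorted whenever those of some completion are.

If gap values are given, all merged branches are already determined up to their codes. Give each branch its largest possible setting that exceeds none of the given gap values to which it contributes. These settings dominate those of every completion. Hence they attain the given values whenever some completion does.

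Lemma 1 gives the required inclusions. To test the hypothesis, check that the construction succeeds, that its result lies in $\mathcal C$ and has height at most $K$, and that its code begins with $\pi$. For frames, omit the step for gap values. □

**Theorem 2** Let $\mathcal C\in\{\mathcal P^h,\mathcal P^\ell\}$, and assume that the trees are unordered or $\ast\notin\Sigma$. GEN-MSF solves MSF with polynomial delay and polynomial space. If $K\ge h_{\mathcal D}$, it has a first output, which is language-maximal in the whole class $\mathcal C$. Moreover, $\mathcal C$ has a polynomial time equivalence test and comparator.

*Proof.* By Lemma 2, two patterns have the same language exactly when they have the same code. Also, $L(s)\subsetneq L(t)$ implies $\mathrm{code}(s)\prec\mathrm{code}(t)$. This gives the equivalence test and the comparator.

By Lemma 3, a nonempty prefix is visited exactly when it begins the code of a $\sigma$-frequent pattern of height at most $K$. Each required language is thus output once, in a correct order, and every recursive call leads to an output.

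A frequent pattern has at most $N$ items, so its code has length $O(NK)$. A call tries $O(N+K+|\Sigma|)$ letters, each in polynomial time by Lemmas 1 and 3. Between two outputs, the recursion ascends and descends at most $O(NK)$ levels. Only the recursion stack is stored.

If $K\ge h_{\mathcal D}$, the pattern $\langle(1,K)\rangle$ is frequent, so there is a first output $t$. Any $s$ with $L(s)\subsetneq L(t)$ also has height at most $K$. If such an $s\in\mathcal C$ were frequent, its language would have been output earlier. □

## 4. Universal Symbols and Inductive Inference

We now consider ordered patterns in $\mathcal P^h$ with $\ast\in\Sigma$. This case includes trees with only one edge label. Theorem 1 rules out an efficient comparator unless P = NP, so finding a language-maximal pattern needs a further argument.

### 4.1 Choosing the Settings at One Vertex

Fix merged branches $p_1,\dots,p_k$ in $\mathcal P^h$. Put $B_m=B(p_m)$, $\alpha_m=a(p_m)$ and $\alpha_0=\alpha_{k+1}=0$. An index $m$ is a *switch* if $p_m$ begins with $(1,1)$, or with $(i,j)$ where $i\ge2$. A switch is *on* with setting $\alpha_m$ and *off* with setting 0. Every other index has the fixed setting $\alpha_m$.

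For a vector $c$ of settings, let $E(c)$ be the language in Eq. (1). Note that $c\le c'$ implies $E(c)\subseteq E(c')$.

**Lemma 4** Suppose that some vectors are called *good*, that the vector with all switches on is good, and that goodness is preserved when $E(c)$ grows or stays equal. With $O(k)$ tests of goodness and polynomial additional time, we can find a good vector $t$ for which $E(t)$ is minimal among good vectors.

*Proof.* Call $m$ a *unit* if $p_m$ is the interval $(1,1)$. A *zone* is a maximal sequence of consecutive gaps separated by units. It is *closed* if all its gap values are 0, and *open* otherwise.

A branch that begins with a variable is an interval, is forked, or is straight with a symbol as its second item. We call the last kind *narrow*. A forked branch matches no thin tree, and a narrow branch matches no thick tree.

The algorithm starts with all switches on and keeps a change only if the vector remains good. First it tries to close each zone. It then considers the non-unit switches whose two gaps lie in open zones, which we call *free*.

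Let a free switch $X$ have neighbors $Q$ and $Y$ with $\alpha_Q\le\alpha_Y$. Write $a=\alpha_Q$ and $\gamma=\alpha_X$. We classify $X$ as follows.

- It is *idle* if $\alpha_Y\ge\gamma$, and either $a\ge\gamma$ or $p_X$ is an interval $(i,\gamma)$ with $i\le a+1$.
- It is *doubtful* if $\alpha_Y\ge\gamma>a\ge2$, $p_X$ is narrow, and $p_Q$ is forked.
- It is *essential* otherwise.

The algorithm next tries to turn off each essential switch. Finally it tries the doubtful switches in nonincreasing order of $\alpha$. Let $t$ be the result, and let $g$ be good with $E(g)\subseteq E(t)$. We prove that $E(g)=E(t)$.

**Step 1: Zones.** Suppose the zone of gaps $m,\dots,m+r$ is closed in $t$ and open in $g$. Then $E(g)$ contains words of $k+1$ letters with arbitrarily labeled single edges at places $m+1,\dots,m+r+1$.

Each of $B_m$ and $B_{m+r+1}$, if present, contains a single edge only when its branch is one non-universal symbol. If $r=0$, one of the two indices is a switch, and its set contains no single edge. We can therefore choose the first edge outside $B_m$ and the last outside $B_{m+r+1}$. By (O), the $r$ units would have to take $r+1$ letters, which is impossible.

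So $g$ closes every zone that $t$ closes. Every zone closed in $g$ was also closed in the first stage, because the vector tested for it dominates $g$. Hence $g$ and $t$ close exactly the zones closed in that stage.

Turning on the units of an open zone preserves the language, since $A_1$ commutes with $A_1^*$. Do this in $g$. Now $g$ and $t$ agree outside the free switches, and all gaps in open zones are positive in both. In particular, both neighbors of a free switch that is off have positive settings.

**Step 2: Idle switches.** Turning on an idle switch in $g$ preserves its language. If $a\ge\gamma$, no gap value changes. Otherwise we use
$$A_a^*B_XA_G^*=A_\gamma^*B_XA_G^*\qquad(G\ge\gamma),$$
or its mirror image. This identity follows by giving $B_X$ the first letter of height at least $i$. We may thus assume that all idle switches are on in $g$, as they are in $t$.

**Step 3: Essential switches.** Suppose an essential switch $X$ is off in $t$ and on in $g$. Then $1\le a<\gamma$, and $p_X$ begins with $(i,\gamma)$ for some $i\ge2$. For a neighbor $R$ and any $h>\alpha_R$, some thin or thick tree of height $h$ lies outside $B_R$.

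By (O), each of the following contradicts $E(g)\subseteq E(t)$.

(i) For some neighbor $R$, a planted tree of height in $(\alpha_R,\gamma]$ lies outside $B_R\cup B_X$. Insert it between $R$ and $X$.

(ii) We have $\alpha_Y<\gamma$, and some $b\in B_X\setminus B_Y$ has height at least $\gamma$. Use $b$ for $X$, and insert between $Q$ and $X$ a tree of height $\gamma$ outside $B_Q$. Then $B_X$ must take the inserted tree, and nothing can take $b$.

We show that one of these always applies.

- Let $p_X$ be an interval. If $\alpha_Y<\gamma$, then (ii) applies. Otherwise $i>a+1$, and (i) applies with $R=Q$ and height $a+1$.
- Let $p_X$ be forked. Unless $p_Q$ is narrow, (i) applies with a thin tree of height $\gamma$. If $p_Q$ is narrow, use one edge followed by two paths of length $\gamma-1$. This tree branches too early for $p_X$, and the first variable of $p_Q$ cannot pass its branching vertex.
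- Let $p_X$ be narrow. If a neighbor $R$ with $\alpha_R<\gamma$ is not forked, (i) applies with a thick tree of height $\gamma$. Otherwise $p_Q$ is forked. If $a=1$, (i) applies with a thin tree of height 2. If $a\ge2$, then $\alpha_Y<\gamma$ because $X$ is not doubtful. So $p_Y$ is forked, and (ii) applies with a long tree of $p_X$.

Thus every essential switch that is off in $t$ is off in $g$. Conversely, if one is off in $g$, the vector tested for it dominates $g$ and was accepted. Hence $g$ and $t$ differ only at doubtful switches.

**Step 4: Doubtful switches.** We prove the following claim.

*Let a doubtful switch $X$ be off in $t$ and on in $g$. Let $c$ agree with $t$ outside the doubtful switches, have $X$ off, and satisfy $c_Z\ge t_Z$ for every doubtful $Z$ with $\alpha_Z>\gamma$. Then turning $X$ on preserves $E(c)$.*

By symmetry, let $Q=m$ and $X=m+1$. Let $G_s$ denote the gap values of $t$, so $G_m=a$. Inserting one letter at gap $m$ and applying (O) gives
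$$A_\gamma\subseteq A_a\cup B_m\cup B_{m+1}.\tag{2}$$
In particular, $B_m$ contains the planted complete binary trees of height $\gamma$. In a match of such a tree, the first variable of $p_m$ has trunk length 1. Hence $p_m$ has height at least $a+\gamma-1>\gamma$. The narrow branch $p_{m+1}$ also has height greater than $\gamma$.

Choose $b_s\in B_s$ of maximum height. For $s>m$, choose it thin whenever $B_s$ contains a thin tree. For $s\le m$, choose it thick whenever $B_s$ contains a thick tree. The latter is possible because no symbol of such a branch starts at a unary vertex, so we may add side leaves to a long tree. In particular, $b_m$ is thick and $b_{m+1}$ is thin.

Insert a thick tree $u$ of height $\gamma$ at gap $m$ of $b_1\cdots b_k$. A parse in $E(t)$ gives $u$ to $B_m$, and shifts earlier letters to the left until one enters a gap. Let $l<m$ be the largest index with $b_{l+1}\in A_{G_l}$. Then $b_{s+1}\in B_s\setminus A_{G_s}$ for $l<s<m$. So $b_{l+1},\dots,b_m$ are thick, and their heights are nonincreasing. It follows that $G_l>\gamma$ and that none of $l+1,\dots,m$ is doubtful.

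Put $C_s=A_{G_s}\cup B_s$. We show that
$$C_m\subseteq C_{m-1}\subseteq\dots\subseteq C_{l+1}\subseteq A_{G_l}.\tag{3}$$
The last inclusion follows from the heights just compared. For the others, let $l+1<s\le m$ and $y\in C_s$. If $s=m$ and $y\in A_a$, use $G_{m-1}\ge a$. Otherwise modify the test word: replace $b_s$ by $y$ if $y\in B_s$, and insert $y$ after $b_s$ if not. The new word is in $E(g)$.

By (O), $B_{m+1}$ must take its own letter, because the only other candidates are thick. Reading leftwards, $B_m$ takes $u$, and $B_{n-1}$ takes $b_n$ for $n=m,\dots,s+1$. Thus $y\in C_{s-1}$, which proves Eq. (3).

Now insert a thin tree of height $\gamma$ instead. It is taken by $B_{m+1}$. Let $r\ge m+1$ be the least index with $b_r\in A_{G_r}$. As before, $b_{m+1},\dots,b_r$ are thin with nondecreasing heights, and $G_r>\gamma$. None of $m+2,\dots,r$ is doubtful. Indeed, such an index needs a forked neighbor with smaller $\alpha$, so it would be $r$. Then $G_r\le\alpha_r$ would be less than the height of $b_r$.

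Put $D_s=A_{G_{s-1}}\cup B_s$. The mirror image of the proof of Eq. (3), with thin trees in place of thick ones, gives
$$D_{m+1}\subseteq D_{m+2}\subseteq\dots\subseteq D_r\subseteq A_{G_r}.\tag{4}$$

The vectors $c$ and $t$ agree at $l+1,\dots,r$. The values $G_l$ and $G_r$ come from settings greater than $\gamma$, and those settings are retained in $c$. So Eqs. (2)–(4) also hold with the gap values of $c$, which we use from now on.

Let $E_s$ be the part of Eq. (1) up to and including gap $s$. Starting from $E_lA_{G_l}\subseteq E_l$, Eq. (3) gives inductively, for $l<s\le m$,
$$E_s\subseteq E_{s-1}C_s^*\subseteq E_{s-1},\qquad\text{and hence}\qquad E_sC_s\subseteq E_s.$$
Let $F$ be the part after $B_{m+1}$. In the same way Eq. (4) gives $B_{m+1}F\subseteq F$. Also $A_\gamma F\subseteq F$, since $G_{m+1}\ge\gamma$.

With $X$ on, the language is $E_mA_\gamma^*B_{m+1}F$. In the part of a word taken by $A_\gamma^*B_{m+1}$, select the first letter that lies in $B_{m+1}$. By Eq. (2), the letters before it lie in $C_m$ and are absorbed by $E_m$. The letters after it are absorbed by $F$. The word is therefore in $E_mB_{m+1}F=E(c)$, and the claim follows.

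**Step 5: Minimality.** Suppose a doubtful switch $Z$ is off in $g$ and on in $t$. Let $c$ be the vector rejected when $Z$ was tried. Every switch $X$ that is off in $c$ and on in $g$ is doubtful, was tried before $Z$, and is off in $t$. By the order of the trials, $c$ agrees with $t$ at all doubtful switches whose $\alpha$ exceeds $\alpha_X$.

Step 4 lets us turn these switches on one at a time without changing the language. The result dominates $g$. Hence $E(g)\subseteq E(c)$ and $c$ is good, a contradiction. Therefore $g\ge t$, and $E(g)=E(t)$. □

### 4.2 Minimal Languages

**Theorem 3** For ordered trees and any $\Sigma$, a language-maximal $\sigma$-frequent pattern in $\mathcal P^h$ can be found in polynomial time.

*Proof.* By Theorem 2 we may assume $\ast\in\Sigma$. Run Algorithm 1 on frames with $K=h_{\mathcal D}$, and stop at its first output. This pattern has the least frame of a frequent pattern of height at most $K$, and all its switches are on.

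Process its branching vertices and its root bottom-up. At each vertex apply Lemma 4, calling a vector good if the current pattern with that vector is $\sigma$-frequent. Let $t$ be the final pattern.

Let $g\in\mathcal P^h$ be frequent with $L(g)\subseteq L(t)$. Its height is at most $K$. By the choice of the frame and Lemma 2, $g$ has the same frame as $t$. Write $g_v$ and $t_v$ for the subpatterns at a processed vertex $v$. The test trees in Part 2 of Lemma 2(a) and (b) show, from the root downwards, that $L(g_v)\subseteq L(t_v)$.

We prove equality in the order of processing. Suppose it holds at all vertices processed before $v$. Then the branches of $g$ and $t$ at $v$ have the same sets $B_m$. Give the current pattern the settings of $g$ at $v$. Its language contains $L(g)$, because all switches at unprocessed vertices are on. So these settings are good, and Lemma 4 gives $L(g_v)=L(t_v)$. At the root we obtain $L(g)=L(t)$. □

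The *minimal language problem* asks for a language-maximal pattern when $\sigma=1$. A class is *polynomial time inductively inferable from positive data* if a consistent and conservative learner identifies it in the limit, with update time polynomial in the data seen. See Ref. [5] for these notions. The following learner is the standard one [1], [13].

**Corollary 1** Let the symbols be tags, one for each label in $\Lambda$. For each of the following classes, the minimal language problem is solvable in polynomial time, and the class is polynomial time inductively inferable from positive data:

- $\mathcal P^h$, ordered or unordered, for every $\Lambda$;
- unordered $\mathcal P^\ell$, for every $\Lambda$;
- ordered $\mathcal P^\ell$, for $|\Lambda|\ge2$.

*Proof.* A pattern that matches the sample uses only tags occurring in it, and a tag is universal only if $|\Lambda|=1$. So Theorems 2 and 3 solve the minimal language problem.

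The learner keeps its hypothesis while it is consistent, and otherwise computes a minimal one. Every hypothesis matches the first example and has height at most that of the target. There are finitely many such patterns, and a refuted one never returns. The learner therefore converges to a language containing the target. By minimality, this language equals the target. □

## 5. Conclusions

We have shown that frequent HC-tag tree patterns without leaf chains, up to a given height, can be enumerated in the order of language inclusion with polynomial delay and polynomial space. This holds for unordered trees, and for ordered trees when no symbol is universal. For ordered trees, neither restriction can be dropped from the underlying equivalence test or comparator unless P = NP. For variable-chain free patterns, one language-maximal frequent pattern can be found in polynomial time with or without a universal symbol.

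The algorithms access the data only through $N$, $h_{\mathcal D}$ and frequency tests, much as Shinohara-style algorithms for string patterns rely on membership tests [11]. Our lower bounds concern equivalence and comparison, and they do not show that finding one minimal language is hard when leaf chains are allowed. That question remains open, as does the complexity of equivalence for unordered patterns with leaf chains.
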